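\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bt}{\bar\tau}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sd}{sd}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Distribution-Free Coupling Theorems for Stochastic Gradient Descent Quantile Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) for a quantile, run with a constant learning rate $\eta$, is a Markov chain. At the median the chain is reversible and its stationary distribution has a closed form. At other levels reversibility is lost. We ask how much is lost with it, and show that the answer is one step. For every data distribution, every level and every learning rate, the stationary iterate can be coupled with an explicit log-concave random variable so that the two differ by at most $\eta$ almost surely. Whenever the range of the data exceeds $\eta$, the whole trajectory stays forever within $\eta$ of an explicit reversible diffusion observed at successive exit times. No density, moment condition or small learning rate is needed. We also determine the mixing time up to universal constants, and give constant-memory confidence intervals that are valid at every sample size. A by-product is a proof of the conjecture of Wei, Li, Chen and Wu on irrational levels. Both couplings extend to one-dimensional convex Lipschitz losses.
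\end{abstract}

\begin{IEEEkeywords}
stochastic gradient descent, quantile estimation, coupling, reversibility, mixing time
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{tochastic} gradient descent (SGD) \cite{RM} estimates a parameter from a data stream while storing only the current estimate. With a constant learning rate the estimate keeps fluctuating, and its long-run error is described by the stationary distribution of a Markov chain. This distribution can rarely be computed. The usual remedy is to let the learning rate tend to zero and to approximate it by a Gaussian \cite{Pflug}.

This paper concerns SGD for a quantile. The same recursion is known as quantile tracking in online conformal prediction \cite{ACT} and as the weighted up-down method in psychophysics \cite{Kaernbach}. In such applications the learning rate need not be small, and the data may have atoms or gaps.

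Wei, Li, Chen and Wu \cite{WLCW} observed that at the median the recursion is a birth-and-death chain. It is therefore reversible, and its stationary distribution is an explicit product, whatever the data distribution. They noted that reversibility, and with it the formula, is lost at every other level. For rational levels and smooth densities they proved a central limit theorem (CLT) instead. Their observation suggests a question that, to our knowledge, has not been asked: \emph{how far is quantile SGD from being reversible, and how far is its stationary distribution from having a closed form?} We show that both distances are at most the learning rate.

\subsection{Our Contributions}
Let $X_1,X_2,\ldots$ be i.i.d.\ with an arbitrary distribution function $F$, other than that of a point mass. Fix a level $\tau\in(0,1)$ and a learning rate $\eta>0$, and put $\bt=1-\tau$. Let $\theta^*$ be any $\tau$-th quantile, so that $F(\theta^*-)\le\tau\le F(\theta^*)$. The SGD iterates are
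\begin{equation}\label{sgd}
\theta_{n+1}=\theta_n+\eta\,(\tau-\ind_{X_{n+1}\le\theta_n}).
\end{equation}
Define $\lambda(x)\in[-\infty,\infty]$ and a probability measure $\mu$ by
\begin{equation}\label{mu}
F(x)=\frac{1-e^{-\tau\lambda(x)}}{1-e^{-\lambda(x)}},\qquad
\Psi(x)=\int_{\theta^*}^x\lambda(s)\,ds,\qquad
\mu(dx)=\frac1Z\,e^{-\Psi(x)/\eta}\,dx .
\end{equation}
We connect \eqref{sgd} to $\mu$ through implicit SGD $z_n$ and stochastic gradient ascent $y_n$:
\[
\theta_n\ \xleftrightarrow{\ \text{rounding}\ }\ z_n\ \xleftrightarrow{\ \text{duality}\ }\ y_n\ \xleftrightarrow{\ \text{martingales}\ }\ \mu .
\]

There are four main results. \textbf{(a)} Every stationary distribution of \eqref{sgd} can be coupled with $\mu$ with error at most $\eta$ almost surely (Theorem~\ref{thm:stat}). \textbf{(b)} If the range of the data exceeds $\eta$, the entire trajectory can be coupled, with the same error, with a $\mu$-reversible diffusion observed at exit times (Theorem~\ref{thm:path}). \textbf{(c)} The mixing time from any initial point is given by an explicit formula up to universal constants, provided $Z\ge100\eta$ (Theorem~\ref{thm:mix}). \textbf{(d)} A few parallel runs give a confidence interval for $\theta^*$ that is valid for all $F$, $\tau$, $\eta$ and $n$ (Theorem~\ref{thm:ci}). Along the way we classify the stationary distributions at all real levels, which proves Conjecture~1 of \cite{WLCW}. Appendix~\ref{app:gen} extends (a) and (b) to other convex losses.

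\subsection{Related Works}
\textbf{Quantile SGD.} The CLT of \cite{WLCW} assumes a rational level and a density that is positive at the quantile and $C^2$ near it, and it gives no rate. Moment bounds were obtained in \cite{ZHCX}. Wei, Li, Wang and Wu \cite{WLWW} treat all levels, and quantile regression, under a locally Lipschitz density. They couple the iterate with a Gaussian variable, with an error bound in probability whose leading stationary term is of order $\eta^{3/4}$. For a single quantile, Theorem~\ref{thm:stat} gives error $\eta$ with probability one and without assumptions, by replacing the Gaussian with $\mu$. Biased-coin designs \cite{DF} recover reversibility at other levels by changing the algorithm.

\noindent\textbf{Approximation of stationary laws.} For smooth strongly convex objectives, the $1$-Wasserstein distance to a Gaussian is $\mathcal O(\eta\log(1/\eta))$ by \cite{Wang}. This was improved to $\mathcal O(\eta)$; see \cite{Seo} and the concurrent work discussed there. Non-Gaussian limits at flat minima were proved, without a rate, in \cite{ZMM}. These results allow several dimensions and Markovian noise, which ours do not. They require smooth stochastic gradients and small $\eta$, and their constants depend on the problem.

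\noindent\textbf{Approximation of trajectories.} Strong approximations of SGD by diffusions or Gaussian processes appear in \cite{FDD,KW}. They keep the deterministic clock and control the error in mean or in probability over finite horizons. We change the clock and obtain an almost sure bound over the infinite horizon.

\noindent\textbf{Origins of the tools.} The number $\lambda(x)$ is a local Cram\'er--Lundberg exponent, and $\Psi$ is the one-dimensional quasi-potential of large deviation theory; see \cite{AIMM} for SGD. The closest antecedent of our martingale argument is due to Asmussen and Nielsen \cite{AN}, who bound a ruin probability by the exponential of minus an integrated monotone local exponent. Our step is to integrate once more and shift in both directions, which encloses the whole distribution. The duality is Siegmund's \cite{Siegmund,AS}, and the implicit quantile update appears in \cite{KL}. We also use total positivity \cite{Karlin}, embedding by exit times \cite{Kallenberg}, Lanke's interval for a mode \cite{Lanke,HulC}, and bracketing by extreme chains \cite{PW}.

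\subsection{Notation}
We write $\mathcal L(\cdot)$ for the law of a random variable, $\sd$ for its standard deviation, and $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$. The distance $W_\infty(\nu,\nu')$ is the infimum of those $c$ for which $\nu$ and $\nu'$ have a coupling whose coordinates differ by at most $c$ almost surely. Inverses of distribution functions are the usual quantile functions, and $\bar\Phi$ is the standard normal tail. In proofs where $\eta$ is fixed we take $\eta=1$ and $\theta^*=0$. This amounts to replacing $X$ by $(X-\theta^*)/\eta$, and hence $Z$ by $Z/\eta$.

\section{SGD Quantile Estimators as a Rounded Monotone Chain}
The update \eqref{sgd} is neither continuous nor monotone in $\theta_n$. The implicit, or proximal, update for the same loss is both:
\begin{equation}\label{imp}
z_{n+1}=\operatorname{median}\{z_n-\eta\bt,\ X_{n+1},\ z_n+\eta\tau\}.
\end{equation}
Let $R_u(z)$ be the unique point of the lattice $u+\eta\mathbb Z$ in $[z-\eta\bt,z+\eta\tau)$. For $v$ in this lattice,
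\begin{equation}\label{round}
R_u(z)\le v\iff z\le v+\eta\bt .
\end{equation}

\begin{lemma}[Rounding]\label{lem:round}
For any data sequence, if $\theta_0=R_u(z_0)$, then $\theta_n=R_{u+n\eta\tau}(z_n)$ for all $n$. This applies in particular when $z_0=u=\theta_0$.
\end{lemma}
\begin{proof}
Clearly $\theta_1\in u+\tau+\mathbb Z$, so it suffices to show that $z_1-\bt\le\theta_1<z_1+\tau$. If $X_1\le\theta_0$, then $z_0-\bt\le z_1\le\theta_0$, and so $z_1-\bt\le\theta_0-\bt<z_0+\tau-\bt\le z_1+\tau$. If $X_1>\theta_0$, then $\theta_0<z_1\le z_0+\tau$, and so $z_1-\bt\le z_0+\tau-\bt\le\theta_0+\tau<z_1+\tau$.
\end{proof}

Next consider stochastic gradient ascent, $y_{n+1}=y_n-\eta(\tau-\ind_{X_{n+1}\le y_n})$. We write $\P_y$ for its law when $y_0=y$. Its transition operator is
\[
Qf(y)=F(y)f(y+\eta\bt)+(1-F(y))f(y-\eta\tau).
\]
By \eqref{imp}, $z_{n+1}\le y$ if and only if $z_n\le y-\eta(\tau-\ind_{X_{n+1}\le y})$. Applying this $n$ times and reversing the order of the data gives, for fixed $z_0$,
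\begin{equation}\label{dual}
\P(z_n\le y)=\P_y(y_n\ge z_0).
\end{equation}
These two identities determine the long-run behavior of \eqref{sgd} at every level.

\begin{proposition}[Stationary distributions]\label{prop}
The chain \eqref{imp} has a unique stationary distribution. Let $z_\infty$ follow it, and put $\pi_u=\mathcal L(R_u(z_\infty))$.
\begin{enumerate}
\item[(a)] For every fixed $\theta_0$, we have $d_n(\theta_0):=\|\mathcal L(\theta_n)-\pi_{\theta_0+n\eta\tau}\|\to0$.
\item[(b)] The stationary distributions of \eqref{sgd} are the mixtures $\int\pi_u\,\omega(du)$, where $\omega$ is a law on $\R/\eta\mathbb Z$ invariant under translation by $\eta\tau$. For irrational $\tau$ there is exactly one. It is the convolution of $\mathcal L(z_\infty)$ with the uniform law on $[-\eta\bt,\eta\tau)$.
\item[(c)] If rational levels $\tau_j$ tend to an irrational $\tau$, then any stationary distributions at the levels $\tau_j$ converge weakly to the one at level $\tau$.
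\end{enumerate}
\end{proposition}

Parts (b) and (c) prove Conjecture~1 of \cite{WLCW}. For $\tau=p/q$, the stationary distribution studied there is the average of $q$ of the laws $\pi_u$, one for each cyclic class.

\section{Theoretical Results}
We first make \eqref{mu} precise. Let $\rho(\lambda)=(1-e^{-\tau\lambda})/(1-e^{-\lambda})$, with $\rho(0)=\tau$. Then
\begin{equation}\label{odds}
\frac{\rho(\lambda)}{1-\rho(\lambda)}=\frac{\int_0^\tau e^{\lambda s}\,ds}{\int_0^{\bt}e^{-\lambda s}\,ds},
\end{equation}
so $\rho$ extends to an increasing bijection from $[-\infty,\infty]$ to $[0,1]$. Hence $\lambda(x)=\rho^{-1}(F(x))$ is nondecreasing and has the sign of $F(x)-\tau$.

Put $\ell=\inf\{F>0\}$ and $r=\sup\{F<1\}$. On $(\ell,r)$ the function $\Psi$ is finite, convex and nonnegative, and we set $\Psi=\infty$ elsewhere. The normalizing constant $Z$ is finite because $|\lambda|\to\infty$ at an infinite endpoint. Thus the density $h$ of $\mu$ is log-concave, is at most $1/Z$, and is monotone on each side of $\theta^*$. Let $H$ be the distribution function of $\mu$, and define
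\[
w=\max\{Z,\eta\},\qquad t_*=\frac{w^2}{\eta^2\tau\bt},\qquad\gamma=\frac1{2000\,t_*}.
\]

\begin{lemma}[Barriers and drift]\label{lem:key}
The following hold for all $F$, $\tau$ and $\eta$.
\begin{enumerate}
\item[(a)] The functions $H_-(y)=H(y-\eta\bt)$ and $H_+(y)=H(y+\eta\tau)$ satisfy $QH_-\ge H_-$ and $QH_+\le H_+$.
\item[(b)] If $|x-\theta^*|\ge2w$, then $|F(x)-\tau|\ge\eta\tau\bt/(7w)$.
\item[(c)] The function $\phi(y)=\sech\{(y-\theta^*+\eta\tau-\eta/2)/(20w)\}$ satisfies $Q\phi\le(1-\gamma)\phi$.
\end{enumerate}
\end{lemma}

Our first main theorem says that $\mu$ is the missing closed form, up to one step.

\begin{theorem}[Stationary coupling]\label{thm:stat}
For all $F$, $\tau$ and $\eta$, if $\pi$ is a stationary distribution of \eqref{sgd} or one of the laws $\pi_u$, then
\[
W_\infty(\pi,\mu)\le\eta .
\]
For the laws $\pi_u$ the constant is optimal at every level: $\sup_{F,u}W_\infty(\pi_u,\mu)=\eta$.
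\end{theorem}

\begin{remark}[Choice of potential]
The usual Gibbs approximation replaces $\lambda$ by its linearization $2(F-\tau)/(\tau\bt)$. If $0<F<1$ everywhere, that law has exponential tails while $\mu$ has superexponential tails. Its $W_\infty$ distance from $\pi$ is then infinite.
\end{remark}

In the next two corollaries, $Y\sim\mu$ and $\theta_\infty\sim\pi$, with $\pi$ as in Theorem~\ref{thm:stat}.

\begin{corollary}[Moments and tails]\label{cor1}
For all $F$, $\tau$ and $\eta$,
\[
\sup_x|\P(\theta_\infty\le x)-H(x)|\le\eta/Z,\qquad|\E\theta_\infty-\E Y|\le\eta,\qquad|\sd(\theta_\infty)-\sd(Y)|\le\eta,
\]
and $Z^2/12\le\sd(Y)^2\le\E(Y-\theta^*)^2\le2Z^2$. For $\theta^*<x<r$,
\[
\P(\theta_\infty>x+\eta)\le e^{-\Psi(x)/\eta},\qquad\lim_{\eta\to0}\eta\log\P(\theta_\infty>x)=-\Psi(x),
\]
and likewise for the lower tail.
\end{corollary}

So $Z$ measures the error of the estimator, up to one step, for every $F$. The true tail exponent is of order $1/\eta$, whereas Corollary~2 of \cite{WLCW} gives an exponent of order $1/\sqrt\eta$. Limit theorems now reduce to Laplace's method.

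\begin{corollary}[Small learning rates]\label{cor2}
(a) Suppose that $F(\theta^*+x)=\tau+fx+\mathcal O(x^2)$ with $f>0$, and let $\sigma^2=\tau\bt/(2f)$. As $\eta\to0$, uniformly in $0\le x\le\eta^{-1/6}$,
\[
\P\bigl(\pm(\theta_\infty-\theta^*)>\sigma\sqrt\eta\,x\bigr)=\bar\Phi(x)\,\bigl\{1+\mathcal O(\sqrt\eta\,(1+x^3))\bigr\}.
\]
(b) Suppose that $F(\theta^*\pm x)-\tau\sim\pm c_\pm x^{m-1}$ as $x\downarrow0$, with $m>1$ and $c_\pm>0$. Then $\eta^{-1/m}(\theta_\infty-\theta^*)$ converges weakly to the law with density proportional to $\exp\{-2c_{\operatorname{sign}x}|x|^m/(m\tau\bt)\}$.
\end{corollary}

We turn to trajectories. Let $(Y_t)$ be the Langevin diffusion
\begin{equation}\label{sde}
dY_t=-\tfrac12\eta\tau\bt\,\lambda(Y_t)\,dt+\eta\sqrt{\tau\bt}\,dB_t
\end{equation}
on $(\ell,r)$, instantaneously reflected at any endpoint it can reach. Its scale density is $e^{\Psi/\eta}$ and its speed measure is a multiple of $\mu$, so it is recurrent and reversible with respect to $\mu$. Put $T_0=0$, and let $T_{n+1}$ be the first time after $T_n$ at which it visits
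\[
\{Y_{T_n}-\eta\bt,\ Y_{T_n}+\eta\tau\}\cap(\ell,r).
\]
These times depend on the diffusion alone.

\begin{theorem}[Trajectory coupling]\label{thm:path}
Suppose that $r-\ell>\eta$ and $Y_0=\theta_0\in(\ell,r)$. The i.i.d.\ data and the diffusion \eqref{sde} can be defined on one probability space so that, almost surely,
\[
\sup_{n\ge0}|\theta_n-Y_{T_n}|\le\eta\qquad\text{and}\qquad\sup_{n\ge0}\ \sup_{T_n\le t\le T_{n+1}}|\theta_n-Y_t|\le2\eta .
\]
If $(\ell,r)=\R$, then also $\limsup_n|n/T_n-1|\le\eta/Z$ almost surely.
\end{theorem}

\begin{remark}[The clock]
When $(\ell,r)=\R$, some change of clock is necessary. The increments $Y_{n+1}-Y_n$ are almost surely unbounded, while those of $\theta_n$ are bounded. In the setting of Corollary~\ref{cor2}(a), the speeds of the two clocks differ by $\mathcal O(\sqrt\eta)$.
\end{remark}

Finally, let $t_{\rm mix}(\theta_0)=\min\{n:d_n(\theta_0)\le1/4\}$. Define
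\[
D(\theta_0)=\int_{2w}^{\max\{2w,|\theta_0-\theta^*|\}}\frac{ds}{\eta\,|F(\theta^*\pm s)-\tau|},
\]
where the sign is that of $\theta_0-\theta^*$. This is the time the noiseless gradient flow needs to come within $2w$ of $\theta^*$.

\begin{theorem}[Mixing time]\label{thm:mix}
There are universal constants $c,C>0$ such that, for all $F$, $\tau$, $\eta$ and $\theta_0$,
\begin{equation}\label{geo}
d_n(\theta_0)\le2\exp\Bigl(\frac{|\theta_0-\theta^*|}{20w}-\frac n{2000\,t_*}\Bigr)
\end{equation}
and $t_{\rm mix}(\theta_0)\le C\{t_*+D(\theta_0)\}$. If $Z\ge100\eta$, then also $t_{\rm mix}(\theta_0)\ge c\{t_*+D(\theta_0)\}$.
\end{theorem}

\section{Online Inference}
The interval of \cite{WLCW} uses a kernel density estimate and is valid as $n\to\infty$ and then $\eta\to0$. We use instead the fact that $\mu$ is unimodal about the true quantile for every $F$.

Suppose that $\theta^*$ is known to lie in $[A_-,A_+]$. Clip each observation to this interval, and divide the stream into $K\ge2$ substreams. On the $j$-th substream, run \eqref{sgd} from $A_-$ and from $A_+$, obtaining $\theta^-_{n,j}$ and $\theta^+_{n,j}$. Given $\alpha\in(0,1)$, put $\kappa=\alpha^{-1/(K-1)}-1$ and
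\[
L_n^-=\min_j\theta^-_{n,j}-\eta,\qquad L_n^+=\max_j\theta^+_{n,j}+\eta,\qquad
I_n=\bigl[L_n^--\kappa(L_n^+-L_n^-),\ L_n^++\kappa(L_n^+-L_n^-)\bigr].
\]

\begin{theorem}[Finite-sample coverage]\label{thm:ci}
For all $F$, $\tau$, $\eta$ and $n$, we have $\P(\theta^*\in I_n)\ge1-\alpha$. The length satisfies
\[
\limsup_{n\to\infty}\E|I_n|\le(1+2\kappa)\{2Z(1+\log K)+4\eta\}.
\]
\end{theorem}

For example, $\alpha=0.05$ and $K=6$ give $\kappa\approx0.82$ and require twelve iterates. The interval is conservative, but by Corollary~\ref{cor1} its limiting length is at most a constant times the error of the estimator plus one step. If no bounds are known, take $A_\pm$ to be the extremes of $n_0$ separate pilot observations. This lowers the coverage by at most $\tau^{n_0}+\bt^{n_0}$.

\section{Examples}
\textbf{Logistic data.} At the median, $\lambda=2\log\{F/(1-F)\}$. For $F(x)=1/(1+e^{-x})$ this gives $\mu=\mathcal N(0,\eta/2)$. At every learning rate, the stationary iterate is thus within $\eta$ of an exact Gaussian, and \eqref{sde} is an Ornstein--Uhlenbeck process. At a general level, $F=\rho$ gives $\mu=\mathcal N(0,\eta)$.

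\noindent\textbf{A non-unique quantile.} If $\P(X=0)=\tau$ and $\P(X=1)=\bt$, then $\mu$ is uniform on $(0,1)$ and \eqref{sde} is reflected Brownian motion. For $\eta\le0.01$ and $\theta_0\in[0,1]$, the mixing time is of order $1/(\eta^2\tau\bt)$.

\noindent\textbf{Regular and flat quantiles.} Fix $\theta_0\ne\theta^*$ and let $\eta\to0$. The mixing time is of exact order $\eta^{-1}\log(1/\eta)$ in Corollary~\ref{cor2}(a). It is of exact order $\eta^{2/m-2}$ in Corollary~\ref{cor2}(b) with $m>2$.

\section{Proof of Lemma \ref{lem:key}}
We prove the three parts in order, with $\eta=1$ and $\theta^*=0$.

\textbf{Step 1.} Each shift places the window that $Q$ sees entirely on one side of $y$, where $\lambda$ can be compared with $\lambda(y)$. With $x=y-\bt$,
\[
QH_-(y)-H_-(y)=F(y)\int_0^{\bt}h(x+s)\,ds-(1-F(y))\int_0^\tau h(x-s)\,ds .
\]
If $x\le\ell$ or $y\ge r$, the second term vanishes. Otherwise $\ell<x<y<r$. Since $\lambda\le\lambda(y)$ to the left of $y$, the integrands satisfy
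\[
h(x+s)\ge h(x)e^{-\lambda(y)s},\qquad h(x-s)\le h(x)e^{\lambda(y)s}.
\]
The difference is therefore nonnegative by \eqref{odds}.

The same expression with $x=y+\tau$ equals $QH_+(y)-H_+(y)$. If $F(y)=0$ or $x\ge r$, the first term vanishes. Otherwise $\ell\le y<x<r$ and $\lambda(y)$ is finite. Since $\lambda\ge\lambda(y)$ to the right of $y$, both inequalities are reversed for almost every $s$, and the difference is nonpositive.

\textbf{Step 2.} We have
\[
\rho(\lambda)-\tau=\frac{\int_0^\tau\int_\tau^1(e^{-\lambda s}-e^{-\lambda t})\,dt\,ds}{\int_0^1e^{-\lambda s}\,ds},\qquad\int_0^\tau\!\!\int_\tau^1(t-s)\,dt\,ds=\frac{\tau\bt}2 .
\]
For $\lambda\ne0$, the mean value theorem then gives
\begin{equation}\label{lin}
e^{-|\lambda|}\le\frac{\rho(\lambda)-\tau}{\tau\bt\lambda/2}\le e^{|\lambda|}.
\end{equation}
If $\lambda(2w)\le1/(2w)$, then $Z\ge\int_0^{2w}e^{-s/(2w)}ds>w$, which is false. Hence $F(2w)-\tau\ge\tau\bt e^{-1/2}/(4w)\ge\tau\bt/(7w)$. The same argument applies at $-2w$, and monotonicity of $F$ gives (b).

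\textbf{Step 3.} Let $k=1/(20w)\le0.05$ and $\varphi(v)=\sech(kv)$, so that $\phi(y)=\varphi(y+\tau-\frac12)$. By the error formula for linear interpolation,
\[
Q\phi(y)-\phi(y)=\frac{\tau\bt}2\varphi''(\xi)+(F(y)-\tau)\bigl\{\varphi(y+\tfrac12)-\varphi(y-\tfrac12)\bigr\}
\]
for some $\xi\in[y-\frac12,y+\frac12]$. The last term is never positive. On this interval $e^{-0.05}\le\varphi/\phi(y)\le e^{0.05}$, and
\[
\varphi'(v)=-k\varphi(v)\tanh(kv),\qquad\varphi''(v)=k^2\varphi(v)\{2\tanh^2(kv)-1\}.
\]
If $|y|\le10w$, then $|\tanh(k\xi)|\le\tanh0.525<\frac12$. Hence
\[
Q\phi(y)-\phi(y)\le-\tfrac14e^{-0.05}k^2\tau\bt\,\phi(y).
\]
If $|y|>10w$, then $|\tanh(kv)|\ge\tanh0.475>\frac25$ on the interval, and $|F(y)-\tau|\ge\frac{20}7k\tau\bt$ by (b). Hence
\[
Q\phi(y)-\phi(y)\le\bigl(\tfrac12e^{0.05}-\tfrac87e^{-0.05}\bigr)k^2\tau\bt\,\phi(y).
\]
Both bounds are at most $-\frac15k^2\tau\bt\,\phi(y)=-\gamma\phi(y)$. \hfill$\square$

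\section{Discussion}
Quantile SGD is non-reversible only at the scale of a single step. Above that scale, and after a change of clock, it is the reversible diffusion \eqref{sde}. The proofs use monotonicity of $F$ where asymptotic arguments use smoothness, which is why the bounds are uniform over distributions.

Our arguments rely on the order of the real line and on independence, so they do not cover quantile regression or dependent data. We also do not know whether a suitable diffusion can follow \eqref{sgd} for $n$ steps on the deterministic clock with error $\mathcal O(\eta\log n)$, uniformly in $F$. The constants in Theorem~\ref{thm:mix} have not been optimized.

\appendices
\section{Proof of Proposition \ref{prop}}
\begin{proof}
Superscripts denote initial points, and $k=1/(20w)$. By Lemma~\ref{lem:key}(c), $\E_y\phi(y_n)\le(1-\gamma)^n$, so $\phi(y_n)\to0$ almost surely. Since its steps are bounded, $y_n$ tends to $+\infty$ or to $-\infty$. Put $G(y)=\P_y(y_n\to+\infty)$. By Lemma~\ref{lem:key}(a), $H_-(y_n)$ is a submartingale and $H_+(y_n)$ is a supermartingale. Bounded convergence gives
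\begin{equation}\label{sand}
H(y-\bt)\le G(y)\le H(y+\tau).
\end{equation}

By \eqref{dual}, $\P(z_n^x\le y)\to G(y)$ for all $x$ and $y$. Since $\phi(y)\ge e^{-k(|y|+1/2)}$, Markov's inequality gives, for $x<x'$,
\begin{equation}\label{kol}
0\le\P(z_n^x\le y)-\P(z_n^{x'}\le y)=\P_y(x\le y_n<x')\le(1-\gamma)^ne^{k(|x|+|x'|+1/2)}.
\end{equation}
Apply this to the pair of points $0$ and $z_1^0\in[-1,1]$, and average. The distribution functions of $z_n^0$ are then seen to be uniformly Cauchy. So $G$ is nondecreasing and right-continuous, and by \eqref{sand} it is a distribution function. If $z_0\sim G$, then $\P(z_1\le y)=QG(y)=G(y)$. Thus $G$ is stationary for \eqref{imp}, and convergence from every initial point makes it unique. By Lemma~\ref{lem:round}, one step of \eqref{sgd} maps $\pi_u$ to $\pi_{u+\tau}$.

(a) The transition matrix from $u+\mathbb Z$ to $u+\tau+\mathbb Z$ is nonnegative and bidiagonal, so its $2\times2$ minors are nonnegative. By the Cauchy--Binet formula, products of such matrices have the same property. Let $x<x'$ lie in one lattice, and let $p,p'$ be the mass functions of $\theta_n^x,\theta_n^{x'}$. Then $p(v)p'(v')\ge p(v')p'(v)$ for $v<v'$, so $p-p'$ changes sign at most once. The total variation distance therefore equals the largest difference between the distribution functions. By Lemma~\ref{lem:round}, \eqref{round} and \eqref{kol}, averaging over $x'\sim\pi_x$ gives
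\begin{equation}\label{tv}
d_n(x)\le\int\min\bigl\{1,(1-\gamma)^ne^{k(|x|+|x'|+1/2)}\bigr\}\,\pi_x(dx')\longrightarrow0 .
\end{equation}

(b) The stated mixtures are stationary, because $\pi_u$ is mapped to $\pi_{u+\tau}$. Conversely, let $\pi$ be stationary and let $\omega$ be its image modulo $1$. Since $\theta_1\equiv\theta_0+\tau$, the law $\omega$ is invariant under translation by $\tau$. Hence $\|\pi-\int\pi_u\,\omega(du)\|\le\int d_n\,d\pi\to0$. For irrational $\tau$, invariance forces $\omega$ to be uniform. If $U$ is uniform, then $R_U(z)-z$ is uniform on $[-\bt,\tau)$ for every $z$.

(c) Write $\tau_j=p_j/q_j$ in lowest terms, so that $q_j\to\infty$. By (b), a stationary iterate at level $\tau_j$ has the form $R_U(z_\infty^{(j)})$. Here $U$ is independent of $z_\infty^{(j)}$, and its law is invariant under translation by $1/q_j$. For every $z$, the law of $R_U(z)-z$ gives mass $1/q_j$ to each of the $q_j$ equal half-open subintervals of $[\tau_j-1,\tau_j)$. It is therefore within $1/q_j$ of the uniform law in $W_\infty$.

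It remains to show that $z_\infty^{(j)}$ converges weakly to $z_\infty$. The map \eqref{imp} is nondecreasing in $(z_n,\tau)$, so $z_\infty$ is stochastically increasing in the level, and the sequence is tight. The map is also Lipschitz in $(z_n,\tau)$, so every limit point is stationary at level $\tau$. Uniqueness completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:stat}}
\begin{proof}
Let $z_\infty=G^{-1}(U)$ and $Y=H^{-1}(U)$ for one uniform variable $U$. By \eqref{sand}, $G(Y+\bt)\ge H(Y)\ge U$ and $H(z_\infty+\tau)\ge G(z_\infty)\ge U$. Hence
\begin{equation}\label{zy}
z_\infty-\bt\le Y\le z_\infty+\tau .
\end{equation}
For every $u$, the point $R_u(z_\infty)$ lies in the same interval of length one. This proves the bound for all $\pi_u$, and so for their mixtures.

For optimality, let $X\in\{0,1\}$ with $\P(X=1)=\epsilon:=1-\rho(\Lambda)\le e^{-\Lambda\tau}$, where $\Lambda>0$. Then $h(x)$ is proportional to $e^{-\Lambda x}$ on $(0,1)$. The ascent started at $0$ escapes to $+\infty$ if its first $M=\lceil1/\bt\rceil$ steps go up. Hence $1-G(0)\le M\epsilon$, and for $u=-\bt$, \eqref{round} gives $\pi_u((-\bt,\infty))\le M\epsilon$.

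Fix $0<t<\tau$. As $\Lambda\to\infty$, $\P(Y>t)\sim e^{-\Lambda t}$, which eventually exceeds $M\epsilon$. In every coupling, the event $\{\theta_\infty\le-\bt,\ Y>t\}$ then has positive probability. So $W_\infty(\pi_u,\mu)\ge\bt+t$, and we let $t\uparrow\tau$.
\end{proof}

\section{Proof of Corollaries \ref{cor1} and \ref{cor2}}
\begin{proof}[Proof of Corollary \ref{cor1}]
Here $\theta^*=0$ and $\eta$ is general. Theorem~\ref{thm:stat} gives the two moment comparisons and
\begin{equation}\label{cdf}
H(x-\eta)\le\P(\theta_\infty\le x)\le H(x+\eta).
\end{equation}
Since $h\le1/Z$, the first bound follows, and the variance of $Y$ is at least that of a uniform law on an interval of length $Z$.

For $x,s>0$, monotonicity of $\lambda$ gives $\Psi(x+s)\ge\Psi(x)+\Psi(s)$. So $S(x)=\int_x^\infty e^{-\Psi/\eta}$ satisfies $S(x)\le Ze^{-\Psi(x)/\eta}$. This says both that $\P(Y>x)\le e^{-\Psi(x)/\eta}$ and that $S'\le-S/Z$ almost everywhere. Integrating the latter and adding the lower tail, we get
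\begin{equation}\label{tail}
\P(|Y|>x)\le e^{-x/Z},
\end{equation}
and hence $\E Y^2\le2Z^2$. Finally, for $0<x<r$ and small $\eta$, \eqref{cdf} gives
\[
\eta Z^{-1}e^{-\Psi(x+2\eta)/\eta}\le\P(\theta_\infty>x)\le e^{-\Psi(x-\eta)/\eta}.
\]
The limit follows because $Z$ stays bounded as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
(a) By \eqref{lin}, $\lambda(x)=x/\sigma^2+\mathcal O(x^2)$. Put $N=\eta^{-1/6}$ and $\psi(s)=\Psi(\sigma\sqrt\eta\,s)/\eta$. For $|s|\le3N$,
\[
e^{-\psi(s)}=e^{-s^2/2}\{1+\mathcal O(\sqrt\eta\,|s|^3)\},
\]
and by convexity $\int_{|s|>3N}e^{-\psi}=\mathcal O(e^{-4N^2})$. Integrating shows that the claim holds for $Y$, uniformly in $-1\le x\le2N$, with $|x|^3$ in place of $x^3$. By \eqref{cdf}, passing to $\theta_\infty$ moves $x$ by at most $\sqrt\eta/\sigma$. This changes $\bar\Phi(x)$ by a factor $1+\mathcal O(\sqrt\eta\,(1+x))$.

(b) By \eqref{lin}, $\Psi(\eta^{1/m}x)/\eta\to2c_{\operatorname{sign}x}|x|^m/(m\tau\bt)$. By convexity, for small $\eta$ these functions exceed a fixed positive multiple of $|x|$ on $|x|\ge1$. Dominated convergence gives the limit for $Y$, and $\eta=o(\eta^{1/m})$.
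\end{proof}

\section{Proof of Theorem \ref{thm:path}}\label{app:path}
\begin{proof}
We use the following facts about recurrent one-dimensional diffusions with finite speed measure \cite[Ch.~23]{Kallenberg}. The process is continuous and strong Markov, and it hits every point of $(\ell,r)$. Time averages of $\mu$-integrable functions converge almost surely to their $\mu$-means. For $\ell<x_1<x<x_2<r$, the process started at $x$ hits $x_1$ before $x_2$ with probability $\int_x^{x_2}e^\Psi/\int_{x_1}^{x_2}e^\Psi$.

Since $r-\ell>1$, each target set is nonempty, so every $T_n$ is finite. By continuity, $T_n\to\infty$. Let $\tilde F(x)$ be the probability that the embedded chain $(Y_{T_n})$ steps down from $x$. We claim that
\begin{equation}\label{Ftilde}
F(x-1)\le\tilde F(x)\le F(x+1).
\end{equation}
If $x-\bt\le\ell$, then $\tilde F(x)=0=F(x-1)$. If $x+\tau\ge r$, then $\tilde F(x)=1=F(x+1)$. Otherwise
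\begin{equation}\label{exit}
\frac{\tilde F(x)}{1-\tilde F(x)}=\frac{\int_0^\tau e^{\Psi(x+s)-\Psi(x)}\,ds}{\int_0^{\bt}e^{\Psi(x-s)-\Psi(x)}\,ds}.
\end{equation}
This ratio increases when the function $\lambda$ is increased, and for constant $\lambda$ it equals \eqref{odds}. As $\lambda(x-\bt)\le\lambda\le\lambda(x+\tau)$ on the window, we get $F(x-\bt)\le\tilde F(x)\le F(x+\tau)$. This proves \eqref{Ftilde}.

We now construct the data from the diffusion. Let $V_1,V_2,\ldots$ be i.i.d.\ uniform on $(0,1)$ and independent of $(Y_t)$, and write $p_n=\tilde F(Y_{T_n})$. Put $U_{n+1}=p_nV_{n+1}$ if the next embedded step is down, and $U_{n+1}=p_n+(1-p_n)V_{n+1}$ otherwise. Given $V_1,\ldots,V_n$ and the path up to $T_n$, the variable $U_{n+1}$ is uniform. So the $U_n$ are i.i.d., and the $X_n=F^{-1}(U_n)$ are i.i.d.\ with law $F$.

Run \eqref{sgd} on these data. The gap $\Delta_n=\theta_n-Y_{T_n}$ starts at $0$ and satisfies
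\[
\Delta_{n+1}-\Delta_n=\ind_{U_{n+1}\le\tilde F(Y_{T_n})}-\ind_{U_{n+1}\le F(\theta_n)}\in\{-1,0,1\}.
\]
By \eqref{Ftilde}, it cannot increase from $1$ or decrease from $-1$. Hence $|\Delta_n|\le1$ for all $n$. For $T_n\le t\le T_{n+1}$, the displacement $A_t=Y_t-Y_{T_n}$ lies in $[-\bt,\tau]$, which gives the second bound.

Finally, let $(\ell,r)=\R$. On each interval $[T_j,T_{j+1}]$, the process $(A_t+\bt)(A_t-\tau)$ goes from $-\tau\bt$ to $0$. Apply It\^o's formula and sum over $j<n$. With $a_t=2A_t+\bt-\tau\in[-1,1]$, we obtain
\[
n-T_n=-\frac12\int_0^{T_n}a_t\lambda(Y_t)\,dt+\frac1{\sqrt{\tau\bt}}\int_0^{T_n}a_t\,dB_t .
\]
The last term is almost surely $o(T_n)$. Therefore $\limsup_n|n/T_n-1|\le\frac12\int|\lambda|\,d\mu=1/Z$.
\end{proof}

\section{Proof of Theorem \ref{thm:mix}}
\begin{proof}
Write $\beta=F-\tau$. We treat $\theta_0\ge0$; the other case is the mirror image.

\emph{Upper bounds.} By Theorem~\ref{thm:stat} and \eqref{tail},
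\[
\int e^{k|x'|}\,\pi_x(dx')\le\frac{e^k}{1-kZ}\le\frac{20}{19}e^k .
\]
Inserting this in \eqref{tv} proves \eqref{geo}.

Let $S$ be the first time at which $\theta_n\le3w$, so that $0\le\theta_S\le3w$. On $[2w,\infty)$ the function $D$ is nonnegative and concave, with supergradient $1/\beta$. The mean step from $x$ is $-\beta(x)$. Thus $\E[D(\theta_{n+1})\mid\theta_n]\le D(\theta_n)-1$ when $\theta_n>3w$, and so $\E S\le D(\theta_0)$. The strong Markov property and \eqref{geo} give
\[
d_{j+n}(\theta_0)\le D(\theta_0)/j+2e^{0.15-\gamma n}.
\]
This is at most $1/4$ for $j>8D(\theta_0)$ and $n\ge6000\,t_*$. Since $t_*\ge4$, the upper bound on $t_{\rm mix}$ follows.

\emph{Lower bound.} Now $w=Z\ge100$. Let $m_0$ be the median of $\mu$, so that $|m_0|\le w\log2$ by \eqref{tail}. Given $n$, call $y$ \emph{admissible} if $|y-m_0|\le w/8$ and $y-\bt\in\theta_0+n\tau+\mathbb Z$. For such $y$, \eqref{sand} gives $|G(y)-\frac12|\le0.135$. Also, by \eqref{round} and \eqref{dual},
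\[
d_n(\theta_0)\ge|\P_y(y_n\ge\theta_0)-G(y)|.
\]
So $d_n(\theta_0)>1/4$ if $\P_y(y_n\ge\theta_0)\notin(0.1,0.9)$ for some admissible $y$. A step of the ascent from $x$ has mean $\beta(x)$ and second moment $\tau\bt+(1-2\tau)\beta(x)\le\tau\bt+|\beta(x)|$.

We first show that $t_{\rm mix}>t_*/2000$. On $J=[m_0-w/4,m_0+w/4]$ we have $\frac14\le H\le\frac34$. If $x\in J$ and $\lambda(x)>0$, then $\frac14\le1-H(x)\le h(x)/\lambda(x)$, and similarly if $\lambda(x)<0$. So $|\lambda|\le4/w$ on $J$, and $|\beta|\le3\tau\bt/w$ there by \eqref{lin}.

Choose an admissible $y$ with $|y-\theta_0|\ge w/10$, on the side of $m_0$ away from $\theta_0$. Stop the ascent once $|y_j-y|\ge w/10$. Until then it lies in $J$, and $(y_j-y)^2$ has drift at most $(0.6+1+0.03)\tau\bt\le2\tau\bt$. It therefore stops by time $n$ with probability at most $200n/t_*$, which is at most $0.1$ for $n\le t_*/2000$. If it has not stopped, then $y_n$ lies strictly on the same side of $\theta_0$ as $y$. This proves the claim.

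It remains to show that $t_{\rm mix}>D(\theta_0)/100$ when $D(\theta_0)\ge14t_*$. Let $V(x)=\int_{-\infty}^xv$, where
\[
v(s)=\begin{cases}0,&s\le w,\\ (s-w)/\{w\beta(3w)\},&w\le s\le2w,\\ 1/\beta(\max\{s,3w\}),&s\ge2w.\end{cases}
\]
For $x\le0$ we have $QV(x)=V(x)=0$. For $x\ge3w$, concavity on $[2w,\infty)$ gives $QV(x)-V(x)\le1$. For $0<x<3w$, we use the concavity of $V(s)-s^2/\{2w\beta(3w)\}$ and Lemma~\ref{lem:key}(b) to get
\[
QV(x)-V(x)\le v(x)\beta(x)+\frac{\tau\bt+\beta(x)}{2w\beta(3w)}\le1+\frac72+\frac12=5 .
\]
An admissible $y$ has $y<w$, so $V(y)=0$ and $\P_y(y_n\ge\theta_0)\le5n/V(\theta_0)$. By Lemma~\ref{lem:key}(b), $D(3w)\le7t_*$. Hence $V(\theta_0)\ge D(\theta_0)-D(3w)\ge D(\theta_0)/2$, and the probability is at most $0.1$ for $n\le D(\theta_0)/100$.
\end{proof}

\section{Proof of Theorem \ref{thm:ci}}
\begin{proof}
After clipping, $\theta^*=0$ is still a quantile and $Z$ does not increase. Below, $G$ and $\mu$ refer to the clipped law.

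On each substream, run \eqref{imp} from $A_-$, from $A_+$, and from an independent draw from $G$, which is supported in $[A_-,A_+]$. By monotonicity the three runs satisfy $z^-_{n,j}\le z^*_{n,j}\le z^+_{n,j}$. For fixed $n$, the $z^*_{n,j}$ are i.i.d.\ with law $G$. By \eqref{zy}, on an enlarged space there are i.i.d.\ $Y_j\sim\mu$ with $z^*_{n,j}-\bt\le Y_j\le z^*_{n,j}+\tau$. Lemma~\ref{lem:round} then gives $\theta^-_{n,j}-1\le Y_j\le\theta^+_{n,j}+1$. So $I_n$ contains
\[
\bigl[Y_{\min}-\kappa(Y_{\max}-Y_{\min}),\ Y_{\max}+\kappa(Y_{\max}-Y_{\min})\bigr].
\]
If the clipped law is a point mass, all this holds with $z^*_{n,j}=Y_j=0$, and coverage is certain.

Otherwise we follow Lanke's argument \cite{Lanke}. The displayed interval lies to the right of $0$ only if all $Y_j$ are positive and $Y_{\min}>\kappa Y_{\max}/(1+\kappa)$. Given that all are positive and that $Y_{\max}=y$, the other $K-1$ values are i.i.d.\ with a nonincreasing density on $(0,y)$. Each exceeds $\kappa y/(1+\kappa)$ with probability at most $1/(1+\kappa)$. The left side is symmetric. With $p=\P(Y_1>0)$, the probability of missing $0$ is thus at most $\{p^K+(1-p)^K\}(1+\kappa)^{1-K}\le\alpha$.

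The same inclusions give
\[
L_n^+-L_n^-\le2\max_j|Y_j|+4+2\max_j(z^+_{n,j}-z^-_{n,j}).
\]
The last term tends to $0$ in mean, by integrating \eqref{kol} over $y\in[A_-,A_+]$. By \eqref{tail} and a union bound, $\E\max_j|Y_j|\le Z(1+\log K)$.
\end{proof}

\section{Discussion on General Convex Losses}\label{app:gen}
Consider $\theta_{n+1}=\theta_n-\eta g(\theta_n,\xi_{n+1})$ with i.i.d.\ $\xi_n$. Assume that $g$ is measurable, nondecreasing in its first argument, and takes values in $[-a,b]$. Assume also that, for every $x$, $g(x,\xi)$ takes each sign with positive probability, and that $\E g(x,\xi)$ takes both signs as $x$ varies. Examples are mini-batch quantile SGD and Huber location estimation, when the data have full support.

Let $e_\lambda(v)=\int_0^ve^{-\lambda s}ds$. The function $\lambda\mapsto\E e_\lambda(g(x,\xi))$ decreases strictly and continuously from $+\infty$ to $-\infty$. Let $\lambda(x)$ be its zero. Then $\lambda(x)$ has the sign of $\E g(x,\xi)$, and it is nondecreasing because $e_\lambda$ is increasing in $v$. Define $\Psi$ as a primitive of $\lambda$, and define $\mu$, $h$ and $H$ from $\Psi$ as before.

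\begin{theorem}[Convex Lipschitz losses]\label{thm:gen}
Let $\delta=\eta(a+b)$. For every $\eta>0$ and every $\theta_0$, the following hold.
\begin{enumerate}
\item[(a)] All limit points of $\P(\theta_n\le x)$ lie in $[H(x-\delta),H(x+\delta)]$. Hence $W_\infty(\pi,\mu)\le\delta$ for every stationary distribution $\pi$.
\item[(b)] The chain can be coupled with the diffusion $dY_t=-\frac12\eta\lambda(Y_t)\,dt+\eta\,dB_t$, $Y_0=\theta_0$, and with finite randomized stopping times $0=T_0\le T_1\le\cdots$, so that almost surely $|\theta_n-Y_t|\le2\delta$ for all $n$ and all $t\in[T_n,T_{n+1}]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $y_{n+1}=y_n+g(y_n,\xi_{n+1})$. For $v\in[-a,b]$, the comparison in Step~1 of Lemma~\ref{lem:key} gives
\[
H(y-b+v)-H(y-b)\ge h(y-b)\,e_{\lambda(y)}(v),\qquad H(y+a+v)-H(y+a)\le h(y+a)\,e_{\lambda(y)}(v).
\]
So $H(y_n-b)$ is a submartingale and $H(y_n+a)$ is a supermartingale. As $H$ is strictly increasing, $y_n$ converges almost surely in $[-\infty,\infty]$. For each integer $j$, the variables $g(j,\xi_n)$ exceed a positive constant infinitely often, which rules out a finite limit above $j$. Hence $y_n\to\pm\infty$, and $G(y)=\P_y(y_n\to+\infty)$ lies in $[H(y-b),H(y+a)]$.

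An approximate duality replaces \eqref{dual}. Put $\theta'=\theta-g(\theta,\xi)$ and $y'=y+g(y,\xi)$. If $\theta'>y+a$, then $\theta>y$, and so $\theta=\theta'+g(\theta,\xi)>y'+a$. In the same way, $\theta'<y-b$ implies $\theta<y'-b$. Iterating backwards through the data gives
\[
\P(\theta_n>y+a)\le\P_y(y_n<\theta_0-a)\to1-G(y),\qquad\P(\theta_n<y-b)\le\P_y(y_n>\theta_0+b)\to G(y).
\]
Together with the continuity of $H$, this proves the first claim. Fatou's lemma and the quantile coupling give the second.

(b) Every centered law is a mixture, depending measurably on that law, of centered laws on at most two points \cite[Ch.~14]{Kallenberg}. Apply this to $e_{\lambda(x)}(g(x,\xi))$. It follows that the law of $g(x,\xi)$ is a mixture of the point mass at $0$ and of laws on pairs $\{-a',b'\}$ with $0<a'\le a$ and $0<b'\le b$. Under such a law, the odds of $b'$ are
\[
\int_0^{a'}e^{\lambda(x)s}\,ds\Big/\int_0^{b'}e^{-\lambda(x)s}\,ds .
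\]

At step $n$, draw a component for $x=\theta_n$. If it is the point mass, neither process moves. Otherwise, run the diffusion until it has moved by $-b'$ or by $a'$. Couple the direction of the SGD step with that of the diffusion through a common uniform variable, as in Appendix~\ref{app:path}.

By the comparison following \eqref{exit}, the gap $\Delta_n=\theta_n-Y_{T_n}$ cannot increase when $\Delta_n\ge a$ and cannot decrease when $\Delta_n\le-b$. It changes by at most $a+b$ in one step, so it stays in $[-a-2b,\,2a+b]$. Since $Y_t-Y_{T_n}\in[-b,a]$ on $[T_n,T_{n+1}]$, the claim follows.
\end{proof}

\end{document}
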